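\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PX}{\bbP_X}
\newcommand{\Pn}{\hat{\bbP}_X^n}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\tO}{\tilde O}
\newcommand{\tW}{\tilde W_2}
\newcommand{\gs}{\hat g_{\mathrm{sh}}}
\newcommand{\gn}{\hat g_{\mathrm{nv}}}
\newcommand{\Bu}{\mathsf{B}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Trade-off between Approximation and Statistical Error in $W_2$-GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

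\begin{abstract}
A Generative Adversarial Network (GAN) trained on $n$ samples is judged by an
inequality of the form $\text{loss}\le C\cdot\OPT+\epsilon_n$, where $\OPT$ is the
loss of the best generator. For rank-$r$ affine generators in $\R^d$ under the
Wasserstein-2 distance, Zhu, Jiao and Tse obtained polynomial sample complexity
with $C=3$, or $C=2$ when $r=d$, and asked for the optimal constant. We determine
the best possible $\epsilon_n$ for every $C$, $r$ and $d$, up to logarithmic factors.
\begin{itemize}
\item Trade-off: for sub-Gaussian data and $r=d\ge3$, the minimax rate is
$n^{-1/(d-1)}$ for $1\le C<\sqrt2$ and $n^{-1/2}$ for $C\ge\sqrt2$. For $3\le r<d$ it
is a staircase. It starts at $n^{-1/(r-1)}$ and drops to $n^{-1/(r-1-k)}$ at
$C=\sqrt{3-1/k}$, until it reaches $n^{-1/2}$.
\item Algorithms: one estimator attains the whole curve. One of its components is a
closed-form shrinkage of PCA, which has $C=\sqrt{3-1/r}$, or $C=\sqrt2$ when $r=d$,
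with a sample size polynomial in $d$.
\item High dimensions: every $C<\sqrt2$ needs exponentially many samples in $d$,
even for well-conditioned data and unrestricted outputs.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

The generator family of a GAN rarely contains the data distribution. One therefore
compares the learned generator with the best one in the family, and pays a factor
$C$ on the best loss together with a statistical error $\epsilon_n$. Zhu, Jiao and
Tse~\cite{ZJT} proved a general inequality of this kind: projecting the empirical
distribution under an admissible distance with resolution constant $c_1$ gives
$C=1+2c_1$, which is $3$ when $c_1=1$. No general theorem can do better, since
Bousquet, Kane and Moran~\cite{BKM} showed that $3$ is necessary in total variation
when the output must be a generator. Any improvement has to use the geometry of
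the loss.

The model in which~\cite{ZJT} exhibit a trade-off between $C$ and $\epsilon_n$ is the
$W_2$-GAN model, with affine generators and Wasserstein-2 loss. It extends the
Gaussian model of Feizi et al.~\cite{FFGT} to arbitrary data. At full rank,
\cite{ZJT} show that $C=2$ allows a parametric rate, while for $C=1$ they give an
upper bound $n^{-1/d}$ and a lower bound $n^{-6/d}$. They ask which constant is the
right one. We answer this question and compute the rest of the trade-off, at
every rank.

\subsection{Main contributions}

\begin{itemize}
\item \textbf{Trade-off}: Theorem~\ref{thm:main} gives the minimax exponent of
$\epsilon_n$ for every $C\ge1$, including the values at which it jumps. The smallest
constant that allows $\epsilon_n=\tO(n^{-1/2})$ is
\[
1\quad(r\le3),\qquad \sqrt2\quad(4\le r=d),\qquad \sqrt{3-\tfrac1{r-3}}\quad(4\le r<d).
\]
\item \textbf{Algorithms}: Theorem~\ref{thm:shrink} lowers the constants $3$ and $2$
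of~\cite{ZJT} to $\sqrt{3-1/r}$ and $\sqrt2$, using one eigendecomposition.
Theorem~\ref{thm:naive} bounds the error of direct $W_2$ projection in terms of the
spectrum of the best generator. Switching between these two estimators attains
the rates of Theorem~\ref{thm:main}.
\item \textbf{High dimensions}: Theorem~\ref{thm:limits} shows that no algorithm with
subexponential sample size beats $\sqrt2$. For $r<d$, no rule based on the first
two moments beats $\sqrt{3-1/r}$.
\end{itemize}

\noindent{\bf Organization of paper.}
Section~\ref{sec:form} defines the trade-off and reviews earlier results.
Section~\ref{sec:gen} presents the theorems and the estimators.
Appendix~\ref{app:facts} lists the standard facts that we use, and
Appendix~\ref{app:proofs} contains the proofs.

\medskip
\noindent{\bf Notations.}
The data $X$ has law $\PX$, mean $\mu$ and covariance $\Sigma$, with eigenvalues
$\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $u_i$. Hats denote the
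same objects for the empirical law $\Pn$ of $n$ i.i.d.\ samples. We write $|\cdot|$
for the Euclidean norm, $\|\xi\|_q=(\E|\xi|^q)^{1/q}$, $\gamma_r=\cN(0,I_r)$ and
$\Pi_v=I-vv^T$. The distance $W_2(\bbP,\bbQ)$ is the minimum of $\|X-Y\|_2$ over
couplings. The distance $\tW(\bbP,\bbQ)$ is $W_2$ between the Gaussians with the
means and covariances of $\bbP$ and $\bbQ$, and
$\Bu(S,S')=W_2(\cN(0,S),\cN(0,S'))$. Constants in $O(\cdot)$ and $\lesssim$ depend only
on $d$, and $\tO(\cdot)$ also hides a power of $\log n$ depending only on $d$.

\section{Formulation of the Trade-off}\label{sec:form}

Fix $1\le r\le d$ and $Z\sim\gamma_r$, and let $\bbP_g$ be the law of $g(Z)$. The
generator family and its oracle error are
\[
\cG_r=\{g(Z)=AZ+b:\ A\in\R^{d\times r},\ b\in\R^d\},\qquad
\OPT=\min_{g\in\cG_r}W_2(\bbP_g,\PX).
\]
Let $\cP$ be the class of laws on $\R^d$ with $\E\exp(|X-\mu|^2)\le2$. Any other
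sub-Gaussian bound reduces to this one by scaling. The optimal statistical error
at factor $C\ge1$ is
\begin{equation}\label{eq:risk}
\epsilon_n^*(C)=\inf_{\hat g}\sup_{\PX\in\cP}
\E\big(W_2(\bbP_{\hat g},\PX)-C\cdot\OPT\big)_+ .
\end{equation}
The infimum is over \emph{proper} estimators, that is, possibly randomized maps
from $n$ samples to $\cG_r$. An \emph{improper} estimator may output any law on $\R^d$.

Two estimators have been analyzed in this model. The \emph{naive algorithm}
minimizes $W_2(\bbP_g,\Pn)$. It has $C=1$ and error $n^{-1/d}$ under regularity
assumptions~\cite[Theorem 5]{ZJT}. The \emph{Quadratic GAN}~\cite{FFGT} minimizes
$\tW(\bbP_g,\Pn)$ and returns the rank-$r$ PCA of $\hat\Sigma$. It has $C\le3$, and for
$r=d$ its constant lies in $[\sqrt2,2]$~\cite[Theorems 1, 6, 8]{ZJT}. The lower bound
for arbitrary algorithms~\cite[Theorem 7]{ZJT} concerns only $C=1$.

Among later work, Wang and Wei~\cite{WW} study the $W_2$-nearest Gaussian and show
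that it differs from the moment-matching one. Minimax rates for estimating the
\emph{value} of a Wasserstein distance are known up to
logarithms~\cite{NWR,MNW,KW}. In total variation, the optimal factor for improper
selection from a finite class is $2$~\cite{BKM,BBEKM}. We know of no earlier
nonparametric lower bound on~\eqref{eq:risk} for any $C>1$.

\section{Generalization of $W_2$-GANs}\label{sec:gen}

\subsection{The minimax trade-off}

Put $C_0=1$ and $C_k=\sqrt{3-1/k}$ for $k\ge1$, so that $C_1=\sqrt2$. Let $k(C)$ be the
largest $k\in\{0,\dots,r\}$ with $C_k\le C$.

\begin{theorem}\label{thm:main}
Let $1\le r\le d$ and $C\ge1$, and set
\[
m=\begin{cases}2&\text{if $r=d$ and $C\ge\sqrt2$},\\
\max\{2,\ r-1-k(C)\}&\text{otherwise.}\end{cases}
\]
There are $c>0$ and $n_0$, depending only on $C$ and $d$, such that for $n\ge n_0$,
\[
c\,(n\log^4n)^{-1/m}\le\epsilon_n^*(C)\le\tO(n^{-1/m}).
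\]
The estimator~\eqref{eq:switch} attains the upper bound for all $C$ simultaneously.
If improper estimators are allowed in~\eqref{eq:risk}, the same two bounds hold with
$m=\max\{2,r-1\}$ for $C<\sqrt2$ and $m=2$ for $C\ge\sqrt2$.
\end{theorem}

\begin{table}[h]
\centering
\caption{The rate $\epsilon_n^*(C)$ for $r=6$, up to logarithmic factors.}
\begin{tabular}{lcccc}
\toprule
$C$&$[1,\sqrt2)$&$[\sqrt2,\sqrt{5/2})$&$[\sqrt{5/2},\sqrt{8/3})$&$[\sqrt{8/3},\infty)$\\
\midrule
proper, $d>6$&$n^{-1/5}$&$n^{-1/4}$&$n^{-1/3}$&$n^{-1/2}$\\
improper, or $d=6$&$n^{-1/5}$&$n^{-1/2}$&$n^{-1/2}$&$n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The exponents are exact, but the logarithmic factors are not matched. The hard
distributions have small covariance eigenvalues. Hence Theorem~\ref{thm:main} does
not give the fixed-dimension rate under the extra assumption $\lambda_d\ge1/2$ made
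in~\cite[Theorem 7]{ZJT}. Theorem~\ref{thm:limits} shows that $\sqrt2$ is the threshold
for polynomial sample complexity under that assumption too.
\end{remark}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. The theorem has three
consequences.
\begin{enumerate}
\item Relaxing $C=1$ to any $C<\sqrt2$ does not improve the exponent.
\item For $r\ge3$, a sharp oracle inequality costs $n^{-1/(r-1)}$. This is smaller
than the error $n^{-1/r}$ of learning an arbitrary $r$-dimensional law.
\item For $5\le r<d$ and $\sqrt2\le C<C_{r-3}$, proper estimators are polynomially
slower than improper ones.
\end{enumerate}

\subsection{Shrinking the Quadratic GAN}

For $i\le r$ let $\theta_i=\hat\lambda_{r+1}/\hat\lambda_i$, with all $\theta_i=0$ if $r=d$
or $\hat\lambda_{r+1}=0$. Define
\begin{equation}\label{eq:shrink}
\kappa=\max\Big\{1,\sum_{i\le r}\theta_i\Big\}\in[1,r],\qquad
\gs(z)=\hat\mu+\sum_{i\le r}\Big(1-\frac{\theta_i}{\kappa}\Big)\hat\lambda_i^{1/2}z_i\,\hat u_i .
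\end{equation}
The number $\kappa$ measures how many retained directions have a variance comparable
to that of the first discarded one. The best generator might discard any of these,
so the estimator shrinks them all. For $r=d$ we have $\kappa=1$, and $\gs$ is the
Quadratic GAN.

\begin{theorem}\label{thm:shrink}
Let $\PX$ have a finite second moment, and put $\rho=\tW(\PX,\Pn)$. For every sample,
\begin{equation}\label{eq:sh1}
W_2(\bbP_{\gs},\PX)\le\sqrt{3-1/\kappa}\cdot\OPT+3\rho .
\end{equation}
There is also a constant $c_r$ such that, for $0\le k<r$ and $\omega\ge\OPT+\rho$,
\begin{equation}\label{eq:sh2}
W_2(\bbP_{\gs},\PX)\le C_k\cdot\OPT+3\rho+c_r\,\omega\min\{1,\omega^2/\hat\lambda_{r-k}\},
\end{equation}
where the minimum is $1$ if $\hat\lambda_{r-k}=0$. If $|X-\mu|\le K$ almost surely,
then $\E\rho\le3K\sqrt{d/n}$.
\end{theorem}

The proof is in Appendix~\ref{app:shrink}. The gain over~\cite{ZJT} comes from the
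fact that the residual of the best generator is uncorrelated with the latent noise.
Errors then add in squares. The bound on $\E\rho$ needs no lower bound on $\lambda_d$.

\subsection{The naive algorithm revisited}

Let $\gn$ minimize $W_2(\bbP_g,\Pn)$ over $\cG_r$, and let $\hat U$ be the minimum
value. For $1\ge a_1\ge\dots\ge a_r\ge0$ and $N>0$, define
\[
H_a(N)=\max\Big\{N^{-1/2},\ \max_{2\le j\le r}(a_1\cdots a_j/N)^{1/j}\Big\}.
\]
This is the scale at which $N$ random points resolve a box with sides $a_j$.

\begin{theorem}\label{thm:naive}
There is a factor $\Lambda=(\log n)^{O(1)}$ such that the following holds for
$n\ge n_0(d)$, with $\delta=\Lambda n^{-1/2}$. Let $\PX\in\cP$, let $a$ be the vector of
singular values of a best generator, and put $H=H_a(n)$. With probability at least
$1-n^{-2}$,
\begin{gather}
\tW(\PX,\Pn)\le\delta,\qquad a_j\le\hat\lambda_j^{1/2}+\delta\quad(j\le r),\label{eq:E1}\\
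W_2(\bbP_{\gn},\PX)\le\hat U+\delta,\label{eq:E2}\\
\hat U\le\OPT+\Lambda H.\label{eq:E3}
\end{gather}
If $r\ge3$, then also
\begin{equation}\label{eq:E4}
\E\,W_2(\bbP_{\gn},\PX)\le\sqrt{\OPT^2+\Lambda^2H^2}+\Lambda n^{-1/(r-1)}.
\end{equation}
\end{theorem}

\begin{remark}
It is known that the bias of the empirical squared cost is of second order in the
resolution~\cite{CRLVP,MNW}, and that it adapts to the lower-dimensional of the two
measures~\cite{HSM}. Kato and Wang~\cite{KW} obtain second-order bounds by cancelling
the linear term through a symmetry of the coupling. We also cancel it by symmetry,
with a different construction. What we need beyond these results is the dependence
on every $a_j$, for a Gaussian target.
\end{remark}

The proof is in Appendix~\ref{app:naive}.

\subsection{One estimator for the whole curve}

By Theorem~\ref{thm:naive}, the naive algorithm is nearly optimal when $\OPT\gg H$. By
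Theorem~\ref{thm:shrink}, the shrinkage estimator has a factor close to $C_k$ when
$\OPT\ll\hat\lambda_{r-k}^{1/2}$. The training loss $\hat U$ tells us which estimator
to use. For $r\ge3$ put
\[
s_j=\min\{1,\hat\lambda_j^{1/2}+\delta\},\qquad \hat H=H_s(n),\qquad
\tau=4\Lambda\max\{\hat H,\ n^{1/(r-1)}\hat H^2\},
\]
and define
\begin{equation}\label{eq:switch}
\hat g=\begin{cases}\gn&\text{if $r\le2$ or $\hat U>\tau$},\\ \gs&\text{otherwise.}\end{cases}
\end{equation}
This rule requires the exact projection $\gn$, and we make no claim about its
running time.

\subsection{Limits of all algorithms and of moment-based algorithms}

The lower bound in Theorem~\ref{thm:main} uses $m$ coordinates of unit variance and a
few thin coordinates of scale about $n^{-1/m}$. One thin direction is a rapidly
varying function of the first $m$ coordinates, so an affine generator gains nothing
by modelling it. The samples do not reveal which direction this is. Simpler
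constructions give the following two limits.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item[(a)] For every $C<\sqrt2$ there is $c>0$ such that, for all large $d$, $r=d$ and
$n\le e^{cd}$, the following holds. No estimator, proper or improper, has loss at
most $C\cdot\OPT+c\sqrt d$ with probability at least $0.51$ for every law in
\[
\{\gamma_d\}\cup\{\PX:\ |X-\mu|\le3\sqrt d\text{ a.s.},\ \lambda_d\ge1/2\}.
\]
\item[(b)] Let $r<d$. No map from the exact moments $(\mu,\Sigma)$ to $\cG_r$ achieves a
factor below $\sqrt{3-1/r}$ for all $\PX$. Given the exact moments, the worst-case
factor of the Quadratic GAN is exactly $\sqrt3$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:limits}. Part (a) uses the birthday argument
of~\cite[Theorem 7]{ZJT}, and part (b) uses the three-point law
of~\cite[Theorem 8]{ZJT}.

\appendix

\section{Standard Facts}\label{app:facts}

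\begin{enumerate}
\item[(F1)] \cite{Bre} Every law on $\R^r$ with a finite second moment is the law of
$\nabla f(Z)$ for some convex $f:\R^r\to\R$.
\item[(F2)] \cite{Pis} For locally Lipschitz $f$ and $q\ge2$, we have
$\|f(Z)-\E f(Z)\|_q\lesssim\sqrt q\,\|\nabla f(Z)\|_q$. In any dimension, a
$1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with
probability at most $e^{-t^2/2}$.
\item[(F3)] \cite{Tal}
$W_2^2(\nu,\gamma_r)\le2\,\mathrm{KL}(\nu\|\gamma_r)\le2\chi^2(\nu\|\gamma_r)$.
\item[(F4)] Suppose $\|\xi\|_q\lesssim q$ for all $q\ge2$, and let $B=O(1)$. With
probability at least $1-n^{-B}$, the average of $n$ independent copies of $\xi$ is
within $\tO(\|\xi\|_2n^{-1/2}+n^{-1})$ of $\E\xi$. This is Bernstein's inequality after
truncation at $O(\log n)$. If $\|\alpha\|_q,\|\beta\|_q\lesssim\sqrt q$ for all $q\ge2$,
then $\xi=\alpha\beta$ satisfies the hypothesis, and truncating $\beta$ at
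$O(\sqrt{\log n})$ gives $\|\alpha\beta\|_2=\tO(\|\alpha\|_2+n^{-1})$.
\item[(F5)] Two Gaussians have an optimal coupling that is jointly
Gaussian~\cite{Gel}, and $\Bu(S,S')\le\|S^{1/2}-S'^{1/2}\|_F$. If
$S=\sum_i\alpha_i^2u_iu_i^T$ and $S'=\sum_j\beta_j^2v_jv_j^T$ are spectral
decompositions with $\alpha_i,\beta_j\ge0$, then
\[
\|S^{1/2}-S'^{1/2}\|_F^2=\sum_{i,j}(\alpha_i-\beta_j)^2\langle u_i,v_j\rangle^2,\qquad
|(S-S')u_i|^2=\sum_j(\alpha_i^2-\beta_j^2)^2\langle u_i,v_j\rangle^2 .
\]
\end{enumerate}

\section{Proofs of Lemmas and Theorems}\label{app:proofs}

Our estimators commute with translations, so we take $\mu=0$ in all upper bounds.

\subsection{Proof of Theorem~\ref{thm:shrink}}\label{app:shrink}

\begin{lemma}\label{lem:oracle}
Let $\PX$ have a finite second moment. A best generator exists. The law of any best
generator is that of $\mu+AZ$, where $A$ has orthogonal columns of lengths
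$a_1\ge\dots\ge a_r$, and there is a coupling with
\[
X=\mu+AZ+R,\qquad \E R=0,\qquad \E RZ^T=0,\qquad \|R\|_2=\OPT .
\]
In particular $AA^T\preceq\Sigma$, $a_j^2\le\lambda_j$ and $\sum_{i>r}\lambda_i\le\OPT^2$.
\end{lemma}

\begin{proof}
The loss is continuous and coercive in $(A,b)$, so it has a minimizer. Couple $X$ and
$Z$ so that $\|X-AZ-b\|_2=\OPT$. With this coupling fixed, $(A,b)$ still minimizes the
squared error, and the normal equations give $\E R=0$ and $\E RZ^T=0$. A rotation of
$Z$ makes the columns orthogonal. Finally $\Sigma=AA^T+\E RR^T$, so $a_j^2\le\lambda_j$
and $\OPT^2=\Tr\Sigma-\sum_ja_j^2\ge\sum_{i>r}\lambda_i$.
\end{proof}

We first apply the rule~\eqref{eq:shrink} to the true moments. Let $\cN(0,S)$ be its
output, and put $W=W_2(\cN(0,S),\PX)$, $\Sigma_*=AA^T$ and $\Sigma_R=\E RR^T$. We work
in the eigenbasis of $\Sigma$.

\paragraph{The factor $\sqrt{3-1/\kappa}$.}
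Let $M=\operatorname{diag}(m_i)$, and let $R'\sim\cN(0,\Sigma_R)$ be independent of
$(X,Z)$. The vector $X'=(I-M)(AZ+R')$ is Gaussian with covariance $(I-M)\Sigma(I-M)$.
The three terms of $X-X'=MAZ+R-(I-M)R'$ are uncorrelated. Using
$\Sigma_*=\Sigma-\Sigma_R$, we get
\begin{equation}\label{eq:cost}
\|X-X'\|_2^2=2\Tr\Sigma_R+\Tr(M^2\Sigma)-2\Tr(M\Sigma_R).
\end{equation}
If $r=d$ or $\lambda_{r+1}=0$, then $S=\Sigma$, and $M=0$ gives $W^2\le2\OPT^2$.

Otherwise restrict to the range of $\Sigma$, so that $\Sigma$ is invertible. Take
$m_i=\theta_i/\kappa$ for $i\le r$ and $m_i=1$ for $i>r$, so that $X'\sim\cN(0,S)$. Put
$q_i=(\Sigma_R)_{ii}/\lambda_i\in[0,1]$. The matrix $\Sigma^{-1/2}\Sigma_*\Sigma^{-1/2}$
has rank at most $r$ and eigenvalues in $[0,1]$, so $\sum_i(1-q_i)\le r$.
By~\eqref{eq:cost},
\begin{equation}\label{eq:lp}
W^2-(3-1/\kappa)\OPT^2\le\sum_im_i^2\lambda_i-\sum_iq_iw_i,\qquad
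w_i=(2m_i+1-1/\kappa)\lambda_i .
\end{equation}
Let $w_i'=(1+1/\kappa)\lambda_{r+1}$ for $i\le r+1$, and $w_i'=\lambda_i$ for $i>r+1$. For
$i\le r$ we have $w_i=2\lambda_{r+1}/\kappa+(1-1/\kappa)\lambda_i\ge w_i'$. For $i>r$ we
have $w_i=(3-1/\kappa)\lambda_i\ge w_i'$, since $\kappa\ge1$. The sequence $w'$ is
nonnegative and nonincreasing. Therefore
\[
\sum_iq_iw_i\ge\sum_{i>r}w_i'=\frac{\lambda_{r+1}}{\kappa}+\sum_{i>r}\lambda_i
\ge\frac{\lambda_{r+1}}{\kappa^2}\sum_{i\le r}\theta_i+\sum_{i>r}\lambda_i
=\sum_im_i^2\lambda_i .
\]
By~\eqref{eq:lp}, $W^2\le(3-1/\kappa)\OPT^2$.

\paragraph{The factor $C_k$.}
We claim that for $0\le k<r$ with $\lambda_{r-k}>0$,
\begin{equation}\label{eq:popk}
W^2\le C_k^2\,\OPT^2+8(r+1)^2\,\OPT^4/\lambda_{r-k}.
\end{equation}
Since $\lambda_{r+1}\le\OPT^2$ when $r<d$, for $k\ge1$ we have
$\kappa\le k+r\,\OPT^2/\lambda_{r-k}$. The claim follows because $t\mapsto3-1/t$ is
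increasing and $1$-Lipschitz on $[1,\infty)$.

Let $k=0$. If $\lambda_r<(4r+2)\OPT^2$, the claim follows from $W^2\le3\OPT^2$. Suppose
otherwise. The matrices $\Sigma-\Sigma_*$ and $\Sigma-S$ are positive semidefinite, with
traces at most $\OPT^2$ and $(2r+1)\OPT^2$. Both $\Sigma_*$ and $S$ have rank at most
$r$, so by Weyl's inequality their nonzero eigenvalues are at least $\lambda_r/2$.
By (F5),
\[
\|\Sigma_*^{1/2}-S^{1/2}\|_F^2\le\frac2{\lambda_r}\|\Sigma_*-S\|_F^2
\le\frac{8(r+1)^2\OPT^4}{\lambda_r}.
\]
Write $AZ=\Sigma_*^{1/2}\bar Z$, where $\bar Z\sim\gamma_d$ is a linear function of $Z$ and
of independent Gaussian noise. Then $R$ is uncorrelated with $\bar Z$, so
$W^2\le\|X-S^{1/2}\bar Z\|_2^2=\OPT^2+\|\Sigma_*^{1/2}-S^{1/2}\|_F^2$. This
proves~\eqref{eq:popk}. Combining it with $W\le\sqrt3\,\OPT$ gives
\[
W\le C_k\OPT+c_r\OPT\min\{1,\OPT^2/\lambda_{r-k}\}.
\]

\paragraph{Passing to the sample.}
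By (F5), an optimal coupling of $Y\sim\cN(0,\Sigma)$ with $\cN(\hat\mu,\hat\Sigma)$ has
the form $(Y,\hat\mu+LY+\Gamma)$, where $L$ is a matrix and $\Gamma$ is independent
centered Gaussian noise. Let $\bbP'$ be the law of $\hat\mu+LX+\Gamma$. It has moments
$(\hat\mu,\hat\Sigma)$. The cost of the coupling depends only on the first two moments,
so $W_2(\bbP',\PX)\le\rho$. Hence the oracle error of $\bbP'$ is at most $\OPT+\rho$.
Apply the two bounds above to $\bbP'$ and use the triangle inequality. Since
$1+\sqrt3<3$, this gives~\eqref{eq:sh1} and~\eqref{eq:sh2}.

Finally let $|X|\le K$ and $\tilde\Sigma=\frac1n\sum_iX_iX_i^T$, and restrict to the
range of $\Sigma$. By (F5),
\[
\E\,\Bu^2(\Sigma,\tilde\Sigma)\le\sum_i\frac{\E|(\tilde\Sigma-\Sigma)u_i|^2}{\lambda_i}
\le\sum_i\frac{\E\langle X,u_i\rangle^2|X|^2}{n\lambda_i}\le\frac{dK^2}n .
\]
Since $\tilde\Sigma=\hat\Sigma+\hat\mu\hat\mu^T$, we have
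$\Bu(\tilde\Sigma,\hat\Sigma)\le|\hat\mu|$. Thus
$\rho\le2|\hat\mu|+\Bu(\Sigma,\tilde\Sigma)$ and $\E\rho\le(2+\sqrt d)K/\sqrt n$. \qed

\subsection{Two matching lemmas}

Directly from its definition, $H_a(N)$ is nondecreasing in each $a_j$, nonincreasing
in $N$, and satisfies
\begin{align}
H_a(pN)&\le p^{-1/2}H_a(N)&&(0<p\le1),\label{eq:H1}\\
H_a(N)&\le\max\{N^{-1/(r-1)},(a_r/N)^{1/r}\}&&(N\ge1,\ r\ge3).\label{eq:H2}
\end{align}
The first lemma is the bisection argument of Ajtai, Koml\'os and Tusn\'ady~\cite{AKT}
for a box with unequal sides. At stage $k$ the box consists of $2^k$ congruent boxes
$B$. Each is cut into halves $B',B''$ along the same longest side, of length $\ell_k$.
For a law $\nu$ on the box, let $\nu_k$ spread the mass $\nu(B)$ uniformly over each
stage-$k$ box $B$.

\begin{lemma}\label{lem:dyadic}
With the convention $0/0=0$,
\begin{equation}\label{eq:dyadic}
W_2^2(\nu_k,\nu_{k+1})\le\frac{\ell_k^2}4\sum_B\frac{(\nu(B')-\nu(B''))^2}{\nu(B)} .
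\end{equation}
If $\nu$ is the empirical law of $N$ independent uniform points in $\prod_j[0,a_j]$,
then $\|W_2(\nu,\nu_0)\|_2\lesssim\log(2N)H_a(N)$.
\end{lemma}

\begin{proof}
Consider the law on $[0,1]$ with masses $p$ and $1-p$ spread uniformly on the two
halves. Its distribution function maps it to the uniform law and moves each point by
at most $|p-1/2|$. Using this map along the cut side of each $B$
gives~\eqref{eq:dyadic}.

For the second claim, assume $a_1>0$ and let $j$ be the number of indices with
$a_i\ge\ell_k$. Only these coordinates were cut before stage $k$, and their current
sides are at least $\ell_k/2$. So $2^k\le a_1\cdots a_j(2/\ell_k)^j$, which gives
$\ell_k\le2H_a(2^k)$. Given the number of points in $B$, the number in $B'$ is binomial
with parameter $1/2$. Hence the sum in~\eqref{eq:dyadic} has mean at most $2^k/N$.
By~\eqref{eq:H1}, $\|W_2(\nu_k,\nu_{k+1})\|_2\le H_a(N)$ whenever $2^k\le N$. At
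$J=\lfloor\log_2N\rfloor$ we have $W_2(\nu_J,\nu)\le\sqrt r\,\ell_J\lesssim H_a(N)$. Sum
over the stages.
\end{proof}

The second lemma matches a Gaussian sample so that the \emph{conditional mean} of
the displacement is smaller than the displacement itself.

\begin{lemma}\label{lem:drift}
Let $A$ have orthogonal columns of lengths $1\ge a_1\ge\dots\ge a_r$. Let
$Z_1,\dots,Z_n\sim\gamma_r$ and a uniform index $I\in\{1,\dots,n\}$ be independent. Using
an independent auxiliary variable $\Theta$ and further independent randomness, one
can construct $Z'$ such that
\begin{gather}
\|W_2(\tilde\gamma,\gamma_r)\|_2=\tO(n^{-1/2}),\qquad
\|A(Z'-Z_I)\|_2=\tO(H_a(n)),\label{eq:D1}\\
\big\|A\,\E[Z'-Z_I\mid Z_I]\big\|_2=\tO(n^{-1/(r-1)})\quad\text{if }r\ge3.\label{eq:D2}
\end{gather}
Here $\tilde\gamma$ is the conditional law of $Z'$ given $(Z_1,\dots,Z_n,\Theta)$.
\end{lemma}

\begin{proof}
\emph{Cells.} Let $L=\log n$, and take a cubic grid of side $1/L$ with a uniform
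random shift. The cells are the grid cubes that meet $[-L,L]^r$, together with the
complement of their union. There are $\tO(1)$ cells. Let $N_Q$ be the number of sample
points in cell $Q$. The construction will give
$\tilde\gamma=\sum_Q(N_Q/n)\gamma_r(\cdot\mid Q)$. Then
$\E\chi^2(\tilde\gamma\|\gamma_r)=\tO(1/n)$, and (F3) gives the first bound
in~\eqref{eq:D1}.

If $Z_I$ lies in the unbounded cell, draw $Z'$ independently from $\gamma_r$
conditioned on that cell. Both $Z_I$ and $Z'$ have marginal law $\gamma_r$. By
Cauchy--Schwarz, the event $Z_I\notin[-L,L]^r$ contributes $O(1/n)$ to the squares of
the two remaining norms, so we ignore it.

\emph{Matching inside a cube $Q=\prod_jQ_j$.} Let $F_j:[0,1]\to Q_j$ be the quantile
function of $\gamma_1(\cdot\mid Q_j)$. The Gaussian density varies by a bounded factor
on $Q$, so $F_j'\lesssim1/L$ and $|F_j''|=|F_j|(F_j')^2\lesssim1$. Identify the torus
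$(\R/2\mathbb Z)^r$ with $[-1,1)^r$, and put $f_j(u)=F_j(|u|)$. The map $f=(f_j)_j$
sends the uniform law to $\gamma_r(\cdot\mid Q)$. Using independent random signs, lift
the $N=N_Q$ sample points in $Q$ to points $U_i$ with $f(U_i)=Z_i$. Given the grid and
the cell of every sample point, the $U_i$ are independent and uniform.

Let $\pi(u)=\pm u+y$, where the sign and the torus point $y$ are uniform and
independent of the rest. The shift, the signs and $\pi$ form $\Theta$. Couple the
empirical law of the $\pi(U_i)$ optimally with the uniform law on $[-1,1)^r$, for the
cost $|A(u-u')|^2$, choosing the coupling as a measurable function of these points.
If $Z_I\in Q$, let $\tilde U$ be the partner of $\pi(U_I)$, and set
$U'=\pi^{-1}(\tilde U)$ and $Z'=f(U')$. This gives the stated $\tilde\gamma$.

The points $\pi(U_i)$ are independent of $\pi$. Hence, given the grid, $Q$ and $N$, the
difference $V=U'-U_I$ on the torus is symmetric and independent of $U_I$. Represent
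it in $[-1,1)^r$. By Lemma~\ref{lem:dyadic}, the conditional mean of $|AV|^2$ is
$\tO(H_a(N)^2)$.

\emph{Displacement.} Fix $z\in[-L,L]^r$, and put $p(z)=L^{-r}\varphi(z)\le1$, where
$\varphi$ is the density of $\gamma_r$. Given the grid and $Z_I=z$, the count $N-1$ is
binomial with parameters $n-1$ and $\gamma_r(Q)\gtrsim p(z)$. So the mean of $1/N$ is
at most $1/(n\gamma_r(Q))$. Every term in the maximum that defines $H_a(N)^2$ is a
concave power of $1/N$. By Jensen's inequality,
\begin{equation}\label{eq:V}
\E\big[|AV|^2\bigm|\text{grid},Z_I=z\big]=\tO(h(z)^2),\qquad h(z)=H_a(np(z)).
\end{equation}
Each $f_j$ is $O(1)$-Lipschitz, $h(z)^2\le H_a(n)^2/p(z)$ by~\eqref{eq:H1}, and
$\int_{[-L,L]^r}\varphi/p=\tO(1)$. This proves the second bound in~\eqref{eq:D1}.

\emph{Conditional mean.} Put $t_j=\min\{1,h(z)/a_j\}\ge n^{-1/2}$. By~\eqref{eq:V}, the
conditional mean of $V_j^2$ is $\tO(t_j^2)$. The function $f_j$ is Lipschitz, and its
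second derivative is bounded away from the integers. So for $|v|\le1$ and
$\Delta=\dist(u,\mathbb Z)$,
\[
|f_j(u+v)+f_j(u-v)-2f_j(u)|\lesssim\min\{|v|,v^2/\Delta\}.
\]
Take $u$ to be the $j$th coordinate of $U_I$. The symmetry of $V$ gives
\[
\big|\E[Z_j'-z_j\mid\text{grid},Z_I=z]\big|=\tO(\min\{t_j,t_j^2/\Delta\}).
\]
Here $\Delta\gtrsim2L\dist(z_j,\partial Q_j)$, and the right side is uniform on $[0,1]$
under the random shift. Since $\int_0^1\min\{t,t^2/x\}\,dx=t^2(1+\log(1/t))$, we get
$|\E[Z_j'-z_j\mid Z_I=z]|=\tO(t_j^2)$.

Let $r\ge3$, $a_j>0$, $h=h(z)$ and $n_z=np(z)$. We claim that
\[
a_jt_j^2=h\min\{a_j/h,\ h/a_j\}\le n_z^{-1/(r-1)}.
\]
The left side is at most $\min\{1,h\}$, so this holds if $n_z\le1$ or
$h\le n_z^{-1/(r-1)}$. Otherwise~\eqref{eq:H2} gives $h^r\le a_j/n_z$, and the left side
is at most $h(h/a_j)^{1/(r-1)}\le n_z^{-1/(r-1)}$. Finally
$n_z^{-2/(r-1)}\le n^{-2/(r-1)}/p(z)$, because $r\ge3$. Integrating against $\varphi$
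proves~\eqref{eq:D2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:naive}}\label{app:naive}

For $\PX\in\cP$ we have $\|X\|_q\lesssim\sqrt q$ and $\Tr\Sigma\le\log2$, so $a_1\le1$. Below,
we use (F2) and (F4) with failure probabilities that sum to at most $n^{-2}$. We then
take $\Lambda$ larger than all the logarithmic factors that occur.

\paragraph{Proof of~\eqref{eq:E1}.}
By (F4), $|\hat\mu|=\tO(n^{-1/2})$. Applying (F4) to the products
$\langle X,u_i\rangle\langle X,u_j\rangle$ then gives
$|(\hat\Sigma-\Sigma)u_i|=\tO\big((\lambda_i^{1/2}+n^{-1/2})n^{-1/2}\big)$. For
$\alpha,\beta\ge0$ and $t>0$,
\[
(\alpha-\beta)^2\le t^2+4(\alpha^2-\beta^2)^2/(\alpha+t)^2,
\]
as one sees by treating $\alpha+\beta\le t$ and $\alpha+\beta>t$ separately. With
$t=n^{-1/2}$, (F5) gives $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_F=\tO(n^{-1/2})$. Both claims
follow, the second by Weyl's inequality and Lemma~\ref{lem:oracle}.

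\paragraph{Proof of~\eqref{eq:E2}.}
Fix $g(z)=Az+b$ with $\|A\|_F\le2$ and $|b|\le2$. By (F1), we can couple $X$ and $Z$ so
that $A^T(X-b)=\nabla f(Z)$ with $f$ convex. Put $R=X-g(Z)$ and
$w=\|R\|_2\ge W_2(\bbP_g,\PX)$. Let $\psi(z)=|Az|^2-2f(z)+\text{const}$, with the
constant chosen so that $\E\psi(Z)=0$. The function $z\mapsto|X-g(z)|^2-\psi(z)$ is
convex, and its gradient vanishes at $Z$. So almost surely
\[
|X-g(z)|^2\ge|R|^2-\psi(Z)+\psi(z)\qquad\text{for all }z.
\]
Extend the sample to independent copies $(X_i,Z_i)$. Integrating this inequality
against any coupling of a uniform index $i$ with $z\sim\gamma_r$ gives
\[
W_2^2(\bbP_g,\Pn)\ge\frac1n\sum_i\big(|R_i|^2-\psi(Z_i)\big).
\]
We have $\|R\|_q\lesssim\sqrt q$ and $\nabla\psi(Z)=-2A^TR$. By (F2),
$\|\psi(Z)\|_q\lesssim q$ and $\|\psi(Z)\|_2\lesssim w$. Apply (F4) to $|R|^2$ and to
$\psi(Z)$. With probability at least $1-n^{-B}$, the average above is at least
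$w^2-\tO(wn^{-1/2}+n^{-1})$. Hence
\begin{equation}\label{eq:onesided}
W_2(\bbP_g,\PX)\le W_2(\bbP_g,\Pn)+\tO(n^{-1/2}).
\end{equation}
Both distances are Lipschitz in $(A,b)$. A union bound over a $1/n$-net, which has
$n^{O(1)}$ points, makes~\eqref{eq:onesided} uniform over these generators. By
Lemma~\ref{lem:oracle} applied to $\Pn$, the generator $\gn$ has mean $\hat\mu$ and
covariance at most $\hat\Sigma$. So it is one of them when~\eqref{eq:E1} holds.

\paragraph{Proof of~\eqref{eq:E3}.}
Now write $X_i=AZ_i+R_i$ as in Lemma~\ref{lem:oracle}. Let $\bbQ$ be the law of $AZ$, and
let $\hat\bbQ$ be the empirical law of the $AZ_i$. Then
\[
\hat U\le W_2(\bbQ,\Pn)\le\Big(\frac1n\sum_i|R_i|^2\Big)^{1/2}+W_2(\bbQ,\hat\bbQ).
\]
By (F4), the first term is at most $\OPT+\tO(n^{-1/2})$. The second has mean $\tO(H)$
by~\eqref{eq:D1}, and it is an $n^{-1/2}$-Lipschitz function of $(Z_1,\dots,Z_n)$. Apply
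(F2) and recall that $H\ge n^{-1/2}$.

\paragraph{Proof of~\eqref{eq:E4}.}
Construct $Z'$ by Lemma~\ref{lem:drift}. Given the $(X_i,Z_i)$ and $\Theta$, the pair
$(X_I,AZ')$ couples $\Pn$ with the image of $\tilde\gamma$ under $A$. Thus
$\E\hat U\le\|X_I-AZ'\|_2+\tO(n^{-1/2})$. Given $Z_I$, the variables $R_I$ and $Z'$ are
independent. Writing $\beta$ for the left side of~\eqref{eq:D2}, we get
\[
\|X_I-AZ'\|_2^2=\|R_I-A(Z'-Z_I)\|_2^2\le\OPT^2+2\beta\,\OPT+\tO(H^2).
\]
So $\E\hat U\le(\OPT^2+\tO(H^2))^{1/2}+\beta+\tO(n^{-1/2})$, and~\eqref{eq:E2} finishes
the proof apart from its failure event. Both $\gn$ and $\gs$ have mean $\hat\mu$ and
covariance at most $\hat\Sigma$, so their losses have second moment $O(1)$. By
Cauchy--Schwarz, the failure event contributes $O(1/n)$ to either expected loss. \qed

\subsection{Proof of Theorem~\ref{thm:main}: upper bound}\label{app:upper}

As just noted, we may work on the event~\eqref{eq:E1}--\eqref{eq:E3}. If $r\le2$, then
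$H=n^{-1/2}$, and~\eqref{eq:E2} and~\eqref{eq:E3} give the result. Let $r\ge3$ and
$\varepsilon=n^{-1/(r-1)}$, and write $W=W_2(\bbP_{\hat g},\PX)$. The risk is
nonincreasing in $C$. It therefore suffices to treat $C=C_k$ and $m=r-1-k$ for
$0\le k\le r-3$, and also $C=\sqrt2$ and $m=2$ when $r=d$. By~\eqref{eq:E1},
$\hat H\ge H$.

\paragraph{The branch $\hat U>\tau$.}
Here $\Lambda H\le\hat U/4$, so~\eqref{eq:E3} gives $\OPT\ge\frac34\hat U$.
By~\eqref{eq:E2}, $W\le\frac43\OPT+\delta$. Since $\frac43<\sqrt2$, this settles every
$C\ge\sqrt2$.

For $C=1$, note that this branch can occur only if $\OPT\ge3\Lambda H^2/\varepsilon$. This
condition involves only $\PX$. Under it, \eqref{eq:E4} gives
\[
\E\big[W_2(\bbP_{\gn},\PX)-\OPT\big]\le\frac{\Lambda^2H^2}{2\OPT}+\Lambda\varepsilon\le2\Lambda\varepsilon .
\]
The integrand is nonnegative, so the bound also holds for the expectation restricted
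to this branch.

\paragraph{The branch $\hat U\le\tau$.}
For $r=d$ and $C=\sqrt2$, use~\eqref{eq:sh1}. For the other cases put
$\omega=\OPT+\delta$. By~\eqref{eq:E2}, $\omega\le\hat U+2\delta\le2\tau$. For each $j$,
either $s_j\le2\omega$ or $\hat\lambda_j^{1/2}\ge s_j-\delta\ge s_j/2$. So~\eqref{eq:sh2}
gives, for $0\le i<r$,
\begin{equation}\label{eq:sh3}
W\le C_i\OPT+3\delta+4c_r\,\omega\min\{1,\omega^2/s_{r-i}^2\}.
\end{equation}
Let $x=\max\{1,s_r/\varepsilon\}$. By~\eqref{eq:H2}, $\hat H\le\varepsilon x^{1/r}$. Hence
\begin{equation}\label{eq:omega}
\omega\le8\Lambda\hat Hx^{1/r}\le8\Lambda\varepsilon x^{2/3}.
\end{equation}

\emph{Case $k=0$.} If $x=1$, then $\omega\le8\Lambda\varepsilon$. If $x>1$, then
$s_r=\varepsilon x$ and $\omega^3/s_r^2\le(8\Lambda)^3\varepsilon$. Either way,
\eqref{eq:sh3} with $i=0$ gives $W\le\OPT+\tO(\varepsilon)$.

\emph{Case $k\ge1$.} Here $r-k=m+1$ and $m+2\le r$. Choose a constant $L$ with
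$4c_r/L^2\le C_k-C_{k-1}$. If $s_{m+2}\ge L\omega$, then~\eqref{eq:sh3} with $i=k-1$ gives
$W\le C_k\OPT+4\delta$.

Suppose instead that $s_{m+2}<L\omega$. Then $s_r<L\omega$, so~\eqref{eq:omega} forces
$x=\tO(1)$, and therefore $\omega=\tO(\hat H)$. If $\hat H\le n^{-1/m}$, we are done
by~\eqref{eq:sh3} with $i=k$. Otherwise the maximum that defines $\hat H$ is attained
at some $j\ge m+1$, and
\[
\hat H^j=\frac{s_1\cdots s_j}n\le\frac{s_{m+1}(L\omega)^{j-m-1}}n .
\]
Since $\omega=\tO(\hat H)$, this gives $\omega^{m+1}/s_{m+1}=\tO(1/n)$. Thus
\[
\omega\min\{1,\omega^2/s_{m+1}^2\}\le\omega\,(\omega/s_{m+1})^{1/m}=\tO(n^{-1/m}),
\]
and~\eqref{eq:sh3} with $i=k$ completes the proof for proper estimators.

\paragraph{Improper estimators.}
For $C<\sqrt2$ use $\hat g$. For $C\ge\sqrt2$ output $\cN(\hat\mu,\hat\Sigma)$. The oracle
error of $\cG_d$ is at most that of $\cG_r$, so~\eqref{eq:sh1} for $\cG_d$ bounds the
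loss by $\sqrt2\,\OPT+3\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bound}\label{app:lower}

The constants $C_k$ enter through the following inequality.

\begin{lemma}\label{lem:rank}
Let $j\ge1$, let $S$ be a singular covariance matrix on $\R^{j+1}$, and let $v$ be a top
unit eigenvector of $S$. Then $\Bu^2(\Pi_v,S)\ge2-1/j$.
\end{lemma}

\begin{proof}
Let $t_1\ge\dots\ge t_{j+1}=0$ be the eigenvalues of $S^{1/2}$. Apply the reverse triangle
inequality in $L^2$ to each coordinate in the eigenbasis of $S$. This gives
\[
\Bu^2(\Pi_v,S)\ge t_1^2+\sum_{i=2}^j(1-t_i)^2+1\ge1+t_1^2+(j-1)(1-t_1)_+^2\ge2-1/j.\qedhere
\]
\end{proof}

For $m=2$, take two rank-one Gaussians in $\cP$ on the same line, with a fixed common
variance and with means $n^{-1/2}$ apart. Both have $\OPT=0$, and Le Cam's two-point
method gives risk $\gtrsim n^{-1/2}$. From now on let $m\ge3$. Fix a small $\eta>0$, to be
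chosen in terms of $C$ and $d$. There are two cases.
\begin{itemize}
\item[I.] $C<\sqrt2$, $m=r-1$, and the estimator may be improper. Put $q=1$ and
$V=\{0,1\}\subset\R^q$.
\item[II.] $r<d$, $C_k\le C<C_{k+1}$ with $k\ge1$, $m=r-1-k$, and the estimator is proper.
Put $q=k+2$, and let $V$ be a finite $\eta$-net of the unit sphere of $\R^q$.
\end{itemize}
In both cases $m+q\le d$, and our laws live on $\R^m\times\R^q\subset\R^d$. Projecting the
output onto this subspace increases neither its loss nor its rank, so we assume that
it lives there too. Constants in $O(\cdot)$ do not depend on $\eta$, and $o(\cdot)$ refers
to $n\to\infty$ with $\eta$ fixed.

We build one prior for each $v\in V$ and match their Poisson moments. This technique
comes from the estimation of discrete functionals~\cite{VV,WY}, and was applied to
Wasserstein distances in~\cite{NWR}.

\subsubsection{The priors}

Let $D=\lceil2\log n\rceil$, and let $N$ be the smallest power of $2^m$ with
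$N\ge40nD^4$. Let $\Omega$ be the centered cube with $\gamma_m(\Omega)=1-\eta^4$. The
coordinatewise quantile map $\Psi:[0,1]^m\to\Omega$ sends the uniform law to
$\gamma_m(\cdot\mid\Omega)$. It is bi-Lipschitz, with constants depending only on $\eta$
and $m$. The \emph{cells} are the images under $\Psi$ of the $N$ congruent subcubes of
$[0,1]^m$. Put $h=c_\eta N^{-1/m}$, which is of order $(n\log^4n)^{-1/m}$. We take
$c_\eta>0$ so small that every cell $Q$ satisfies
\begin{equation}\label{eq:layer}
\gamma_m\big(\dist(\cdot,\partial Q)\le h/\eta^2\bigm|Q\big)\le\eta^4 .
\end{equation}

Take the nodes $x_0=1$ and $x_i=D^3i^2$ for $1\le i\le D$. The Lagrange weights
$w_i=\prod_{l\ne i}x_l/(x_l-x_i)$ for evaluation at $0$ satisfy
\begin{equation}\label{eq:moments}
\sum_iw_i=1,\qquad\sum_iw_ix_i^l=0\quad(1\le l\le D).
\end{equation}
For $i\ge1$,
\[
|w_i|=\frac1{x_i-1}\prod_{1\le l\le D,\ l\ne i}\frac{l^2}{|l^2-i^2|}
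=\frac{2\,(D!)^2}{(x_i-1)(D-i)!\,(D+i)!}\le\frac4{x_i}.
\]
Hence $\sum_{i\ge1}|w_i|\le7/D^3$ and $1\le w_0\le2$.

Under prior $v$, each cell $Q$ independently receives a type $u_Q\in V$, a weight
$\alpha_Q\in\{x_0,\dots,x_D\}$, and an independent value $\xi_Q\sim\gamma_1$, where
\[
\Pr(u_Q=u,\ \alpha_Q=x_i)=\frac1{\Xi\,x_i}\times
\begin{cases}\max\{w_i,0\}&u=v,\\ \max\{-w_i,0\}&u\ne v.\end{cases}
\]
The normalizer $\Xi\ge1$ does not depend on $v$. Every cell of weight $1$ has type $v$,
and
\begin{equation}\label{eq:alpha}
\E[\alpha_Q\mathbf 1\{\alpha_Q\ne1\}]\le7|V|/D^3,\qquad \E\alpha_Q^2\le1+4|V|D .
\end{equation}

Given these variables, define $Y\in\R^m$ as follows. With probability $\eta^4$, draw it
from $\gamma_m(\cdot\mid\Omega^c)$. Otherwise pick a cell $Q$ with probability
proportional to $\alpha_Q$, and draw $Y$ from $\gamma_m(\cdot\mid Q)$. Let $u(y)=u_Q$ and
$\xi(y)=\xi_Q$ on $Q$, with both zero outside $\Omega$. For an independent
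$\Gamma\sim\gamma_q$, the data law $\PX$ is that of
\[
X=(Y,hT),\qquad T=\xi(Y)u(Y)+\Pi_{u(Y)}\Gamma .
\]

\subsubsection{The priors are indistinguishable}

Let $\beta=2n/N$. Observe independently, in each cell $Q$, a Poisson$(\beta\alpha_Q)$
number of draws of $X$ given $Y\in Q$. The total count has mean at least $2n$, so it is
at least $n$ with probability $1-o(1)$, uniformly in $\PX$. In random order, these
points are i.i.d.\ draws of $X$ given $Y\in\Omega$. The part of $\PX$ outside $\Omega$ is
known. Hence $n$ samples from $\PX$ can be simulated from this observation, up to
total variation $o(1)$.

Fix a cell. Let $M_{u,j}$ be the law of $j$ draws from it when its type is $u$, averaged
over $\xi_Q$. For type $u$ and weight $x$, the observation in the cell has law
\[
\sum_je^{-\beta x}\frac{(\beta x)^j}{j!}M_{u,j}=\sum_l\frac{(\beta x)^l}{l!}\Delta_{u,l},
\qquad\Delta_{u,l}=\sum_{j\le l}\binom lj(-1)^{l-j}M_{u,j}.
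\]
The signed measure $\Delta_{u,l}$ has variation norm at most $2^l$. The laws of the
observation under priors $v$ and $v'$ differ by
\[
\frac1\Xi\sum_l\frac{\beta^l}{l!}\Big(\sum_iw_ix_i^{l-1}\Big)(\Delta_{v,l}-\Delta_{v',l}).
\]
The terms $l=0,1$ vanish, because $\xi_Qu+\Pi_u\Gamma\sim\gamma_q$ for every $u\in V$. The
terms $2\le l\le D+1$ vanish by~\eqref{eq:moments}. Since $2\beta x_i\le D/10$, the rest
has norm at most $6\sum_{l>D}(e/10)^l=O(e^{-D})$. Summing over the cells gives
$O(Nn^{-2})=o(1)$. Thus the laws of the $n$ samples under any two priors are $o(1)$
apart in total variation.

\subsubsection{Typical laws under a prior}

Call a realization of prior $v$ \emph{regular} if it has the following properties, in
which expectations are over $Y$ only.
\begin{itemize}
\item[(R1)] $W_2(\bbP_Y,\gamma_m)\le\eta h$.
\item[(R2)] The cells with $\alpha_Q\ne1$ have total $\bbP_Y$-mass at most $\eta^4$.
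\item[(R3)] $|\E\xi(Y)^2-1|\le\eta$, \ $\E\xi(Y)^4\le4$, \
$|\E\xi(Y)|+|\E\xi(Y)Y|\le\eta$, \ and $h\max_Q|\xi_Q|\le1$.
\end{itemize}
We show that these hold with probability $1-o(1)$. Property (R2) follows
from~\eqref{eq:alpha}, the bound $\sum_Q\alpha_Q\ge N$, and Markov's inequality. Given
the weights, the expectations in (R3) are weighted sums of independent variables, with
weights at most $D^5/N=o(1)$. Chebyshev's inequality and the Gaussian tail bound then
give (R3).

For (R1), let $\nu$ be the law of $\Psi^{-1}(Y)$ given $Y\in\Omega$, and
apply~\eqref{eq:dyadic}. Consider the stage at which each box consists of $b$ cells.
Its longest side is at most $2(b/N)^{1/m}$. Let $\sigma'$ and $\sigma''$ be the total
weights of the two halves of a box. Since $\sigma'+\sigma''\ge b$,
\[
\E\frac{(\sigma'-\sigma'')^2}{\sigma'+\sigma''}
\le\min\Big\{\frac{\E(\sigma'-\sigma'')^2}b,\ \E|\sigma'-\sigma''|\Big\}
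\le\min\{\E\alpha_Q^2,\ b\,\E(\alpha_Q-1)\}.
\]
There are $N/b$ boxes, and the total weight is at least $N$. By~\eqref{eq:alpha},
\[
\E W_2(\nu,\nu_0)\lesssim|V|^{1/2}\sum_{b=2,4,8,\dots,N}\Big(\frac bN\Big)^{1/m}
\min\Big\{\frac Db,\frac1{D^3}\Big\}^{1/2}\lesssim|V|^{1/2}N^{-1/m}D^{4/m-3/2}.
\]
The last step uses $m\ge3$: the terms decay geometrically on both sides of $b=D^4$.
Also $4/m-3/2<0$, so the bound is $o(h)$. Since $\Psi$ is Lipschitz, Markov's
inequality gives (R1).

Fix a regular realization. The variable $T$ equals $\xi(Y)v+\Pi_v\Gamma$ outside an event
of probability $2\eta^4$, and both have fourth moment $O(1)$. By H\"older's inequality,
\begin{equation}\label{eq:T}
\|T-\xi(Y)v-\Pi_v\Gamma\|_2=O(\eta).
\end{equation}
Let $\bbQ_v=\gamma_m\otimes\cN(0,h^2\Pi_v)$, which has rank at most $r$ in both cases.
Couple $Y$ optimally with $\gamma_m$, independently of $\Gamma$. By (R1), (R3)
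and~\eqref{eq:T},
\begin{equation}\label{eq:optub}
\OPT\le W_2(\bbQ_v,\PX)\le(|v|+O(\eta))h .
\end{equation}
Also $|X|\le|Y|+1+|\Gamma|$. So all regular laws lie in $\cP$ after one rescaling that
depends only on $\eta$ and $d$. This changes the risk by a constant factor.

\subsubsection{No Gaussian can use the hidden direction}

\begin{lemma}\label{lem:hidden}
Let $\PX$ be regular for a unit vector $v$, and let $n$ be large. Let $\bbQ$ be a Gaussian
on $\R^{m+q}$ with $W_2(\bbQ,\PX)\le2h$. Then the first $m$ coordinates of $\bbQ$ are
nondegenerate. If $h^2S$ is the conditional covariance of the last $q$ coordinates
given the first $m$, then
\[
W_2^2(\bbQ,\PX)\ge\big(1+\Bu^2(\Pi_v,S)-O(\eta)\big)h^2 .
\]
\end{lemma}

\begin{proof}
Couple $X$ optimally with $(Y',h(\ell(Y')+T'))\sim\bbQ$, where $\ell$ is affine and
$T'\sim\cN(0,S)$ is independent of $Y'$. We may realize this coupling jointly with
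$\Gamma$. Since $\|Y-Y'\|_2\le2h$, (R1) shows that the second moment matrix of $(1,Y')$
is $I+O(h)$. In particular $Y'$ is nondegenerate. Also
$\|\ell(Y')+T'\|_2\le\|T\|_2+2=O(1)$, and the two summands are orthogonal. So
$\|T'\|_2$ and the coefficients of $\ell$ are $O(1)$. Thus
$\|\ell(Y)-\ell(Y')\|_2=O(h)$, and $h\le\eta$ for large $n$. By~\eqref{eq:T},
\begin{equation}\label{eq:three}
W_2(\bbQ,\PX)/h\ge\big\|\xi(Y)v+(\Pi_v\Gamma-T')-\ell(Y)\big\|_2-O(\eta).
\end{equation}

We check that the three terms are pairwise orthogonal up to $O(\eta)$. First, $\Gamma$ is
independent of $Y$. Next, $\E[\xi(Y)\ell(Y)]=O(\eta)$ by (R3). Also
$\E\langle T',\ell(Y)\rangle=\E\langle T',\ell(Y)-\ell(Y')\rangle=O(h)$. It remains to
bound $\E[\xi(Y)T']$.

By Markov's inequality, $\Pr(|Y-Y'|>h/\eta^2)\le4\eta^4$. Together with~\eqref{eq:layer},
this shows that $Y$ and $Y'$ lie in the same cell with probability at least
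$1-6\eta^4$. Let $\bar\xi$ be $\xi$ clipped to $[-1/\eta,1/\eta]$. By (R3),
\[
\|\xi(Y)-\bar\xi(Y')\|_2\le\eta\|\xi(Y)\|_4^2+\frac2\eta(6\eta^4)^{1/2}=O(\eta).
\]
Since $\E[\bar\xi(Y')T']=0$, we get $\E[\xi(Y)T']=O(\eta)$.

The squared norm in~\eqref{eq:three} is therefore at least
$\E\xi(Y)^2+\|\Pi_v\Gamma-T'\|_2^2-O(\eta)$, which is at least
$1+\Bu^2(\Pi_v,S)-O(\eta)$.
\end{proof}

\subsubsection{Conclusion}

We assign to each possible output $\bbQ$ a label $v(\bbQ)\in V$, depending only on $\bbQ$,
with the following property. For small $\eta$ and some $c'=c'(C,d)>0$,
\begin{equation}\label{eq:bad}
W_2(\bbQ,\PX)-C\cdot\OPT\ge c'h\qquad\text{whenever $\PX$ is regular for $v(\bbQ)$.}
\end{equation}

\emph{Case I.} Let $v(\bbQ)=0$ if $W_2(\bbQ,\bbQ_0)>(\sqrt2-C)h/2$, and let $v(\bbQ)=1$
otherwise. For label $0$, \eqref{eq:optub} gives $\OPT\le W_2(\bbQ_0,\PX)=O(\eta h)$,
and~\eqref{eq:bad} follows. For label $1$, Lemma~\ref{lem:hidden} with $S=1$ and
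$\Pi_1=0$ gives $W_2(\bbQ_0,\PX)\ge(\sqrt2-O(\eta))h$. Hence
$W_2(\bbQ,\PX)\ge(\frac{\sqrt2+C}2-O(\eta))h$, and~\eqref{eq:optub} gives~\eqref{eq:bad}.

\emph{Case II.} If the first $m$ coordinates of $\bbQ$ are degenerate, assign any label.
Otherwise its matrix $S$ has rank at most $r-m=q-1$, and we let $v(\bbQ)$ maximize
$\Bu(\Pi_v,S)$ over $V$. For unit vectors, $\Bu(\Pi_v,\Pi_{v'})\le2|v-v'|$. So
Lemma~\ref{lem:rank} gives $\Bu^2(\Pi_{v(\bbQ)},S)\ge2-\frac1{k+1}-O(\eta)$. Either
$W_2(\bbQ,\PX)>2h$ or Lemma~\ref{lem:hidden} applies, and in both situations
$W_2(\bbQ,\PX)\ge(C_{k+1}-O(\eta))h$. Since $C<C_{k+1}$, \eqref{eq:optub}
gives~\eqref{eq:bad}.

Now fix an estimator $\hat\bbQ$ and one reference prior. Under this prior, some label $v$
satisfies $\Pr(v(\hat\bbQ)=v)\ge1/|V|$. By indistinguishability, the same event has
probability at least $1/|V|-o(1)$ under prior $v$. Under that prior, $\PX$ is regular
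with probability $1-o(1)$. So for large $n$ there is a regular $\PX$ under which
$v(\hat\bbQ)=v$ has probability at least $1/(2|V|)$. By~\eqref{eq:bad}, its risk is at
least $c'h/(2|V|)$. \qed

\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

\paragraph{Part (a).}
Let $N=\lceil e^{3cd}\rceil$, and let $\mathbb D$ be uniform on $N$ independent points
$x_i\sim\gamma_d$. Averaged over these points, the law of $n$ draws from $\mathbb D$ is
within total variation $n^2/N$ of $\gamma_d^{\otimes n}$, since the two agree unless an
index repeats. This tends to $0$ as $d\to\infty$.

With probability tending to $1$, all the ratios $|x_i|/\sqrt d$ lie in
$[1-3\sqrt c,1+3\sqrt c]$, by (F2) and a union bound. Also the covariance of $\mathbb D$
is at least $I/2$, by Chebyshev's inequality in Frobenius norm. For small $c$, the law
$\mathbb D$ then belongs to the stated class, and the zero generator shows that its
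oracle error is at most $(1+3\sqrt c)\sqrt d$. Moreover
$\E_Z\max_i\langle x_i,Z\rangle\le\max_i|x_i|\sqrt{2\log N}$, so
\[
W_2^2(\mathbb D,\gamma_d)\ge d+(1-3\sqrt c)^2d-2(1+3\sqrt c)\sqrt{2d\log N}\ge(2-20\sqrt c)\,d .
\]
Success under $\gamma_d$ puts the output within $c\sqrt d$ of $\gamma_d$. Success under
$\mathbb D$ puts it within $(C(1+3\sqrt c)+c)\sqrt d$ of $\mathbb D$. For small $c$ these two
events are disjoint. When we sample from the random law $\mathbb D$, each would have
probability at least $0.51-o(1)$, which is impossible.

\paragraph{Part (b).}
As before, we may work in $\R^{r+1}\subset\R^d$. For $a>1$, let $\xi$ take each of the
values $\pm a$ with probability $1/(2a^2)$, and let it be $0$ otherwise. Then
$\|\xi\|_2=1$, and $\|\xi\|_{4/3}\to0$ as $a\to\infty$. For a unit vector $v$, $t\in[1,2]$ and
an independent $\Gamma\sim\gamma_{r+1}$, let $X=t\xi v+\Pi_v\Gamma$. Then $\OPT\le t$. For any
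coupling with $Y\sim\cN(b,S)$, H\"older's inequality gives
\begin{equation}\label{eq:spike}
\|X-Y\|_2^2\ge t^2+\Bu^2(\Pi_v,S)-4\|\xi\|_{4/3}\|Y\|_4 .
\end{equation}

For $t=1$ the moments of $X$ are $(0,I)$, whatever $v$ and $a$ are. So a moment-based
rule returns a fixed $\cN(b,S)$ with $S$ singular. Choose $v$ by Lemma~\ref{lem:rank} and
let $a\to\infty$. Then~\eqref{eq:spike} shows that the squared factor is at least $3-1/r$.

For $t>1$ the Quadratic GAN returns $S=t^2vv^T+\Pi_v-uu^T$ for some unit vector
$u\perp v$, and $\Bu^2(\Pi_v,S)=t^2+1$. Let $a\to\infty$ and then $t\to1$. This shows that
its squared factor is at least $3$. Conversely, use~\eqref{eq:cost} with $m_i=0$ for
$i\le r$ and $m_i=1$ for $i>r$. For every $\PX$, this bounds the squared loss of the
Quadratic GAN by $2\OPT^2+\sum_{i>r}\lambda_i\le3\OPT^2$. \qed

\end{document}
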